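\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\trim}{\mathrm{trim}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\title{Neighborhood Voting Is Optimal for Quickest Change Detection over Noisy and Byzantine Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $K$ agents on a directed graph that must detect a change in their observations. There is no fusion center, each link is a noisy channel, and an adversary controls up to $f_u$ of the links entering each agent $u$. We determine, to first order, the best trade-off between delay and false alarms. Our algorithm, Coop-Veto, combines local change detectors with a neighborhood vote over a memory window. With worst-case delay $D$, the mean time to a false alarm at agent $v$ is $\exp((J_v+o(1))D)$, where $J_v$ is a trimmed minimum cut of the network. The algorithm does not know the graph, yet it attains this value at every agent, on every graph, and for every placement of the faults. A matching converse holds for all protocols when links are faulty, and for all topology-oblivious protocols when agents are Byzantine. Without faults, the result is a max-flow min-cut theorem for change detection. On bounded-degree expanders with noiseless links, delay $\mathcal{O}(\log K+K^{-1}\log\gamma)$ suffices for a mean time to false alarm of $\gamma$.
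\end{abstract}

\section{Introduction}
Quickest change detection is a basic task of sequential inference. An observer reads a stream whose distribution changes at an unknown time, and it must react soon after the change but rarely before it. If the mean time to a false alarm must be at least $\gamma$, the smallest worst-case delay is $(1+o(1))\log\gamma/I$, where $I$ is the divergence of the new distribution from the old one \cite{page,lorden}.

With several sensors, the corresponding theory mostly assumes a fusion center that hears each sensor directly. Many systems have no such center. Their agents talk only to neighbors, over unreliable links, and each agent needs its own decision. Evidence then travels over several hops. It can be corrupted on the way, and it can reach one agent along many paths. Moreover, a single link must serve all the agents behind it.

What replaces $I$ in such a network, and can all agents attain their limits together? To our knowledge, these questions have been open for general graphs with noisy or Byzantine communication.

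Our answer builds on a mechanism from cooperative bandits. In the algorithm of Cheng and Maghsudi \cite{cheng}, each agent runs its own change detectors and restarts when enough neighbors have raised an alarm. Alarms are remembered for a window, so that detections made at different times count in one vote. We apply this mechanism in the reverse direction. In each window, all agents first presume that the change has happened, and the detectors and the vote decide who abandons that presumption. In this form, a local vote collects all the evidence that the network can deliver.

\subsection{Related Work}
With a fusion center and noiseless links, a unanimous vote of local detectors matches the centralized delay to first order \cite{mei}. Reference \cite{fbl} analyzes voting rules in the presence of Byzantine sensors. Reference \cite{hhl} proves the converse for identical sensors: if $f$ out of $m$ are Byzantine, the optimal delay is asymptotic to $\log\gamma/((m-2f)I)$. In \cite{ren}, the authors study fixed-sample testing at a center, both with and without an attack.

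Without a center, consensus-based sequential tests exchange real numbers over reliable links \cite{braca,liwang}. Reference \cite{jakovetic} adds communication noise and analyzes the error exponent of a particular consensus rule. The closest result for noisy networks is that of Ling and Scarlett \cite{ling}. They send one bit to a single destination and show that the optimal error exponent is a maximum flow when the channels satisfy a symmetry condition. Their setting has no adversary and no change point.

For Byzantine networks, \cite{su} and \cite{mitra} give graph conditions under which the honest agents learn the true hypothesis. The rule of \cite{mitra} spreads evidence against a hypothesis through neighborhood filters, and it is close in spirit to ours. Its guaranteed rate of belief decay under attack is that of the weakest informative sensor. Recently, \cite{mallick} characterized the error exponent that a target retains under authenticated Byzantine communication. We use no authentication and allow noisy links.

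We borrow several further ideas. Acting on $f+1$ concurring neighbors is the certified propagation rule \cite{koo,pelc}, which is optimally resilient for broadcast on unknown graphs \cite{pps}. Signaling with the two most distinguishable channel inputs comes from feedback coding \cite{yamamoto}. Our converse splices two executions together, as in \cite{flm,pps,hhl}. Theorem~\ref{th:known} tries every candidate set of faults, as in \cite{dolev}.

\subsection{Our Contribution}
\begin{itemize}
\item We propose \textit{Coop-Veto}, which uses two input symbols per link and no knowledge of the graph. We bound its delay and its time to false alarm non-asymptotically.
\item We prove a converse with the same exponent. Hence, to first order, there is no trade-off among the agents or among the fault patterns.
\item We obtain the minimax delay on every network with noisy and faulty links. This contains the first-order results of \cite{mei,hhl} for a single post-change hypothesis as the case of a noiseless star.
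\item We show that constant degree and one-bit messages suffice for a speed-up linear in $K$, even if a constant fraction of every neighborhood is Byzantine.
\item For Byzantine agents on a known graph with noiseless links, we find the exact exponent for an arbitrary family of possible fault sets.
\end{itemize}
\textbf{Section~\ref{sec:model}} sets up the model, and \textbf{Section~\ref{sec:alg}} presents the algorithm. \textbf{Section~\ref{sec:ana}} states the guarantees, which \textbf{Section~\ref{sec:ex}} evaluates on specific networks. \textbf{Section~\ref{sec:con}} lists what remains open. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:model}
The network is a finite directed graph $\mathcal{G}(\mathcal{K},\mathcal{E})$ with $K$ agents. Time proceeds in rounds $t=1,2,\ldots$, and the change occurs at an unknown round $\nu\in\{1,2,\ldots,\infty\}$.

\begin{assumption}[Sensors and links]\label{as:model}
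The sensor of agent $u$ produces one sample per round, with law $P_u^0$ for $t<\nu$ and $P_u^1$ for $t\ge\nu$. The divergence $I_u=\KL(P_u^1\|P_u^0)$ is finite and may be zero. Each link $e$ is a memoryless channel $W_e$ with finite alphabets, used once per round. All samples and channel noises are independent.
\end{assumption}

The weight of link $e$ is
\begin{equation}
I_e=\max_{x,x'}\KL\big(W_e(\cdot|x)\,\|\,W_e(\cdot|x')\big)\in[0,\infty].
\end{equation}
Fix a maximizing pair $(x_e^1,x_e^0)$ and write $P_e^i=W_e(\cdot|x_e^i)$. A noiseless link has $I_e=\infty$.

A \textit{protocol} gives each agent a possibly randomized program. The program chooses the inputs of the outgoing links in round $t$ from what the agent has seen before that round. It also defines the round $\tau_u$ at which the agent declares a change. Agents keep communicating after they declare. A protocol is \textit{topology-oblivious} if, apart from common design parameters, each program depends only on the agent's identifier, its sensor laws, its budget $f_u$, and the channel laws of its own links. Such an agent is not told who is at the other end of a link, but it may learn about the graph by communicating.

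\begin{definition}[Faults]
A fault pattern $F=(\cB,\mathcal{F})$ consists of Byzantine agents $\cB$ and faulty links $\mathcal{F}$, where $\mathcal{F}$ includes all links leaving agents of $\cB$. The other agents are honest and the other links are sound. The pattern is admissible if each honest agent $u$ has at most $f_u$ faulty incoming links. It is a link pattern if $\cB=\emptyset$, and an agent pattern if every faulty link leaves an agent of $\cB$.
\end{definition}

An \textit{attack} chooses the symbols received on the faulty links. It knows $\nu$ and everything that has happened, including the current samples. Let $\mathcal{H}_t$ be the entire history through round $t$, including all private randomness. For an honest agent $v$, we use Lorden's delay and the average run length,
\begin{align}
\Del_v(F)&=\sup_{\text{attack},\,\nu<\infty}\operatorname{ess\,sup}\E_\nu\big[(\tau_v-\nu+1)^+\,\big|\,\mathcal{H}_{\nu-1}\big],\notag\\
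\ARL_v(F)&=\inf_{\text{attack}}\E_\infty[\tau_v].
\end{align}
The objective is to maximize $\ARL_v(F)$ while the delay stays below a deadline for all admissible patterns. The answer involves the following quantity.

\begin{definition}[Trimmed cut]\label{def:cut}
For a set of links, let $\trim_f(\cdot)$ be the total weight that remains after discarding the $f$ heaviest, or zero if there are at most $f$. For $u\in\cS\subseteq\mathcal{K}$, let $\partial_u\cS$ be the set of links into $u$ from outside $\cS$, and let $\partial_u^F\cS$ be the sound ones. Define
\begin{align}
J_v(F)&=\min_{v\in\cS\subseteq\mathcal{K}\setminus\cB}\ \sum_{u\in\cS}\big[I_u+\trim_{f_u}(\partial_u^F\cS)\big],\label{eq:J}\\
J_v^*&=\min_{v\in\cS\subseteq\mathcal{K}}\ \sum_{u\in\cS}\big[I_u+\trim_{2f_u}(\partial_u\cS)\big].\label{eq:Jstar}
\end{align}
\end{definition}

Both values are finite, as the largest allowed $\cS$ shows. Every admissible pattern satisfies $J_v(F)\ge J_v^*$. Equality holds for the link pattern that corrupts the $f_u$ heaviest links of each $\partial_u\cS$, where $\cS$ minimizes \eqref{eq:Jstar}.

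\section{The Coop-Veto Algorithm}\label{sec:alg}
\textbf{Notations.} A \textit{stream} $j$ is a sensor or a link, so that $P_j^0$, $P_j^1$ and $I_j$ are defined for every stream. Agent $u$ reads its own sensor and its incoming links. Logarithms are natural. \textbf{Table~\ref{tab:not}} lists the main symbols.

Coop-Veto has three components:\\
(1) a detector on each stream, which objects when the stream does not look like $P_j^1$;\\
(2) a vote over the objections remembered in the current window;\\
(3) a restart of all agents at the start of each window.

\begin{table}[!ht]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{|c|l|}
\hline
$N$ & Number of streams, $K+|\mathcal{E}|$\\ \hline
$D_u$, $D$ & Deadline of agent $u$; bound on all deadlines\\ \hline
$T$ & Window length\\ \hline
$k_u$ & Consecutive windows needed to declare\\ \hline
$g_j$, $\mu_j$ & Score of stream $j$; its mean under $P_j^1$\\ \hline
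$b$, $\Lambda$ & Bound on the scores; confidence parameter\\ \hline
$\eta$, $\rho$ & Detector slack; loss per stream and round\\ \hline
\end{tabular}
\end{table}

\subsection{Objection Detector}
Let $\ell_j=dP_j^1/dP_j^0$, with value $\infty$ on the singular part. The score of stream $j$ is the truncated log-likelihood ratio
\begin{equation}\label{eq:score}
g_j=\log\big(e^{-b}+(1-e^{-b})\min\{\ell_j,e^b\}\big).
\end{equation}
If its mean under $P_j^1$ is negative, we use $g_j=0$ instead. Let $\mu_j\ge0$ be the mean of $g_j$ under $P_j^1$, and set
\begin{equation}
\eta=b\sqrt{\Lambda/(2T)},\qquad \rho=3b\sqrt{\Lambda/T}.
\end{equation}
\textbf{Algorithm~\ref{alg:det}} is Page's recursion \cite{page} applied to the shortfall of the score.

\begin{algorithm}[!ht]
\caption{Objection detector for stream $j$ in one window}\label{alg:det}
\begin{algorithmic}[1]
\STATE $Y_j\leftarrow0$.
\FOR{each of the $T$ rounds}
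\STATE Read the next symbol $Z$ of the stream.
\STATE $Y_j\leftarrow\max\{0,\ Y_j+\mu_j-\eta-g_j(Z)\}$.
\IF{$Y_j>\eta T$, or $j$ is a link and $P_j^1(Z)=0$}
\STATE Record that $j$ has objected in this window.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Coop-Veto Decision Policy}
Time is divided into consecutive windows of $T$ rounds. Each agent is either \textit{alert} or \textit{withdrawn}, and this bit is all that it transmits.

\begin{definition}[Cooperative veto]\label{def:veto}
Agent $u$ starts each window alert. It withdraws for the rest of the window as soon as its own sensor has objected, or more than $f_u$ of its incoming links have objected. It survives the window if it never withdraws.
\end{definition}

For an agent with $2f_u+1$ incoming links, the second condition is a majority vote. The agent declares a change after surviving $k_u=\lfloor D_u/T\rfloor-2$ windows in a row. \textbf{Algorithm~\ref{alg:veto}} gives the complete policy.

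\begin{algorithm}[!ht]
\caption{Coop-Veto at agent $u$}\label{alg:veto}
\begin{algorithmic}[1]
\STATE $c\leftarrow0$.
\FOR{each window}
\STATE Become alert and reset all detectors. \hfill(restart)
\FOR{each of the $T$ rounds}
\STATE On each outgoing link $e$, send $x_e^1$ if alert and $x_e^0$ if withdrawn.
\STATE Update the detectors (\textbf{Algorithm~\ref{alg:det}}).
\STATE Withdraw if \textbf{Definition~\ref{def:veto}} requires it. \hfill(vote)
\ENDFOR
\STATE Set $c\leftarrow c+1$ if alert, and $c\leftarrow0$ otherwise.
\STATE If $c=k_u$ for the first time, declare a change.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The analysis in \cite{cheng} multiplies the false alarm probabilities within one neighborhood. Relayed votes have common causes, so we need a different argument. A false alarm at $v$ requires some set $\cS\ni v$ to be alert in every round. Each sensor in $\cS$, and all but $f_u$ of the sound links entering each $u\in\cS$ from outside, must then imitate the post-change law. These streams are independent, and each is counted once, however many paths lead from it to $v$.
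\end{remark}

\section{Performance Analysis}\label{sec:ana}
We first analyze one window and then the whole policy.

\begin{assumption}\label{as:par}
The parameters satisfy $T\ge2$, $b\ge1$, $3T\le D_u\le D$ for all $u$, and $\Lambda\ge\log(ND^2)$.
\end{assumption}

\begin{remark}
The \textit{default parameters} are $T=\lceil D^{2/3}\rceil$, $b=\log D$ and $\Lambda=3\log D$. They involve no global knowledge, and the condition on $\Lambda$ holds on every network with $N\le D$.
\end{remark}

Let $\hat J_v(F)$ denote \eqref{eq:J} with every weight $I_j$ replaced by $\mu_j$. Lemmas~\ref{lem:post} and \ref{lem:pre} and Theorem~\ref{th:ach} concern Coop-Veto under Assumptions~\ref{as:model} and \ref{as:par}.

\begin{lemma}[A window after the change]\label{lem:post}
Let $F$ be admissible, and consider a window that starts at or after $\nu$. Given any past and under any attack, all honest agents survive with probability at least $1-T/D^2$.
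\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:post}.\end{IEEEproof}

\begin{lemma}[A window without a change]\label{lem:pre}
Let $\nu=\infty$, and let $F$ be any fault pattern. Given any past and under any attack, an honest agent $v$ survives a window with probability at most $\exp(-T(\hat J_v(F)-N\rho))$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:pre}.\end{IEEEproof}

\begin{theorem}[Achievability]\label{th:ach}
For every admissible $F$ and every honest $v$, we have $\Del_v(F)\le D_v$ and
\begin{equation}\label{eq:ach}
\log\ARL_v(F)\ge(D_v-3T)\big(\hat J_v(F)-N\rho\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

\begin{theorem}[Converse]\label{th:conv}
Let $D\ge1$, and suppose that a protocol satisfies one of the following conditions.

(a) On $\mathcal{G}$, the delay of $v$ is at most $D$ under every admissible link pattern.

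(b) The protocol is topology-oblivious. On every network that contains $v$ and has at most $2N$ streams, the delay of $v$ is at most $D$ under every admissible agent pattern in which $v$ is honest.

Then every pattern $F$ on $\mathcal{G}$ in which $v$ is honest satisfies, with $J=J_v(F)$,
\begin{equation}\label{eq:conv}
\ARL_v(F)\le\lceil D(JD+2)\rceil\,e^{JD+2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

In (a), the protocol may be tailored to the graph, to the agent $v$, and to the pattern $F$. The next statement shows that this brings no first-order gain.

\begin{corollary}[Exact exponent]\label{cor:exp}
Fix a network, an admissible $F$ and an honest $v$.

(i) With the default parameters and $D_v=D$, Coop-Veto satisfies
\begin{equation}
\lim_{D\to\infty}D^{-1}\log\ARL_v(F)=J_v(F).
\end{equation}
No protocol covered by Theorem~\ref{th:conv} has a larger exponent.

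(ii) Suppose that $v$ must decide after $D$ rounds whether $\nu=1$ or $\nu=\infty$. Its miss probability must vanish, uniformly over attacks on admissible link patterns. Then the best exponent of its worst-case false-positive probability under $F$ is also $J_v(F)$.
\end{corollary}

\begin{corollary}[Minimax delay]\label{cor:mm}
Let $J_v^*>0$, and let $F$ range over the admissible link patterns. Among all protocols with $\min_F\ARL_v(F)\ge\gamma$, the infimum of $\max_F\Del_v(F)$ is
\begin{equation}
(1+o(1))\,\frac{\log\gamma}{J_v^*},\qquad\gamma\to\infty.
\end{equation}
With suitable deadlines, Coop-Veto attains this value at all such agents simultaneously. Its guarantee extends to all admissible patterns in which $v$ is honest.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:cor} for both corollaries.\end{IEEEproof}

\begin{remark}
Suppose that all budgets are zero. Join a virtual source to each agent $u$ by an edge of capacity $I_u$, and give link $e$ capacity $I_e$. Then \eqref{eq:Jstar} is a minimum cut, so $J_v^*$ is the maximum flow to $v$. Different agents may need incompatible flows, but all of them attain their flow values at once.
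\end{remark}

\begin{remark}
Suppose that $f_u=f$ and all $I_e>0$. Then every $J_v^*$ is positive exactly when each nonempty set of agents with $I_u=0$ has a member with at least $2f+1$ links from outside the set. This is the strong robustness condition that is sufficient in \cite{mitra}. Under link faults it is necessary for every protocol: if $J_v^*=0$, then \eqref{eq:conv} limits the run length to $\mathcal{O}(D)$.
\end{remark}

The next result allows the network to grow.

\begin{corollary}[Expanders]\label{cor:expander}
Let $\mathcal{G}$ be undirected and $d$-regular, with second largest adjacency eigenvalue $\lambda$ and noiseless binary links in both directions. Let the sensors be identical with divergence $I>0$, and let $f_u=f<(d-\lambda)/2$. Then
\begin{equation}
J_v^*\ge\Big(1-\frac{2f}{d-\lambda}\Big)KI.
\end{equation}
Moreover, for all $K,\gamma\ge2$, Coop-Veto with suitable parameters gives every honest agent run length at least $\gamma$ and delay $\mathcal{O}(\log K+K^{-1}\log\gamma)$ under every admissible pattern. The constant depends only on $d$, the sensor laws, and a lower bound on $d-\lambda-2f$.
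\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:expander}.\end{IEEEproof}

Theorem~\ref{th:conv} does not cover protocols that know the graph and face only agent patterns. For noiseless links, parallel copies of Coop-Veto settle this case as well. Let $\mathfrak{B}$ be any nonempty family of possible Byzantine sets that do not contain $v$. We identify each set with its agent pattern. Let $\mathcal{R}_v(\mathcal{X})$ consist of $v$ and all agents with a path to $v$ in $\mathcal{G}-\mathcal{X}$.

\begin{theorem}[Known topology]\label{th:known}
Suppose that every link carries $|\mathfrak{B}|$ bits per round without noise. Among protocols whose delay at $v$ is at most $D$ under every member of $\mathfrak{B}$, the best limit of $D^{-1}\log\ARL_v(\cB)$ is
\begin{equation}\label{eq:known}
\min_{\cB'\in\mathfrak{B}}\ \sum_{u\in\mathcal{R}_v(\cB\cup\cB')}I_u.
\end{equation}
A single protocol attains it for all $\cB\in\mathfrak{B}$.
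\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:known}.\end{IEEEproof}

\section{Examples}\label{sec:ex}
We evaluate \eqref{eq:Jstar} for identical sensors of weight $I$, identical links of weight $C$, and $f_u=f$. The entries of \textbf{Table~\ref{tab:ex}} are exact calculations; we report no simulations.

\begin{table}[!ht]
\centering
\caption{Optimal worst-case exponents}\label{tab:ex}
\begin{tabular}{|l|l|}
\hline
Network & $J_v^*$\\ \hline
Sensorless center, $m\ge2f$ leaves & $(m-2f)\min\{I,C\}$\\ \hline
Complete graph, $K>2f$ & $I+(K-1-2f)\min\{I,C\}$\\ \hline
Ring, $f=0$ & $\min\{KI,\ I+2C\}$\\ \hline
Square torus, $f=1$, $C=\infty$ & $4I$\\ \hline
$d$-cube, $d\ge2f$, $C=\infty$ & $2^{d-2f}I$\\ \hline
\end{tabular}
\end{table}

\subsection{Noisy Links}
In the star, each untrimmed leaf costs $I$ if it is in $\cS$ and $C$ otherwise. Taking $C=\infty$ recovers the formula of \cite{hhl}. In the complete graph, a set of size $s$ costs $s[I+(K-s-2f)^+C]$. This is concave up to $s=K-2f$ and increasing afterwards, so the minimum is at $s=1$ or $s=K-2f$. In the ring, at least two links enter every proper subset.

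\subsection{Noiseless Links}
Here a set has finite cost exactly when each member has at most $2f$ neighbors outside it. In a torus of side at least four, such a set contains a cycle, and a unit square is smallest. Thus, if one link per agent may be faulty, no protocol gains from enlarging the torus.

In the $d$-cube, a subgraph of minimum degree $r$ has at least $2^r$ vertices. To see this, split it along a nonconstant coordinate and use induction. Subcubes attain the bound. For comparison, a vote that uses only the sensors within two hops has exponent at most $(d^2+1)I$ by \cite{lorden}.

\section{Conclusion}\label{sec:con}
We identified the first-order limit of change detection in networks with noisy and faulty links, and showed that a windowed neighborhood vote attains it at all agents at once. Two questions remain open. The first is the second-order term, on which \eqref{eq:ach} and \eqref{eq:conv} do not agree. The second is the case in which the links are noisy, the graph is known, and only agent patterns occur. Theorem~\ref{th:ach} applies there, but we do not claim that it is optimal.

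\appendix
\subsection{Standard Facts and Properties of the Scores}\label{app:facts}
\begin{fact}[Hoeffding's lemma, Ville's inequality]\label{f:ville}
If $\xi$ has mean zero and lies in an interval of length $2b$, then $\E e^{\theta\xi}\le e^{\theta^2b^2/2}$. A nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.
\end{fact}

\begin{fact}[Chain rule and data processing]\label{f:kl}
Let $P$ and $Q$ be two laws of a process. Suppose that, given any past, the next-round kernels satisfy $\KL(Q\|P)\le J$. If $\sigma$ is a bounded stopping time and the event $A$ is determined by the first $\sigma$ rounds, then
\begin{equation*}
Q(A)\log\frac1{P(A)}\le J\,\E_Q[\sigma]+\log2.
\end{equation*}
\end{fact}

By \eqref{eq:score}, $|g_j|\le b$. Since $\ell_j$ has mean at most $1$ under $P_j^0$,
\begin{equation}\label{eq:evalue}
\E_{P_j^0}[e^{g_j}]\le1.
\end{equation}
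Jensen's inequality then gives $\mu_j\le I_j$. On the other hand,
\begin{equation*}
\mu_j\ge\E_{P_j^1}\big[\min\{\log\ell_j,b\}\big]+\log(1-e^{-b}).
\end{equation*}
The negative part of $\log\ell_j$ is integrable under $P_j^1$. By monotone convergence, $\mu_j\to I_j$ as $b\to\infty$, also when $I_j=\infty$. The trimmed cut is a minimum of finitely many sums of weights, so
\begin{equation}\label{eq:limit}
\hat J_v(F)\to J_v(F)\qquad\text{as }b\to\infty.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:post}}\label{app:post}
For each honest sensor and each sound link $j$, draw independent symbols $Z_{j,1},\ldots,Z_{j,T}$ from $P_j^1$. Use them as the samples of the sensor, or as the outputs of the link in the rounds in which its sender is alert. This does not change the law of the process.

Set $\theta=2\eta/b^2$. By Fact~\ref{f:ville}, the increments $\xi_t=\mu_j-\eta-g_j(Z_{j,t})$ satisfy
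\begin{equation*}
\E e^{\theta\xi_t}\le e^{\theta^2b^2/2-\theta\eta}=1.
\end{equation*}
A detector fed with these symbols objects only if $\xi_r+\cdots+\xi_t>\eta T$ for some $r\le t$. For each $r$, Ville's inequality bounds the probability of this by $e^{-\theta\eta T}=e^{-\Lambda}$. Hence, except with probability $NTe^{-\Lambda}\le T/D^2$, none of the drawn sequences triggers an objection.

On that event we use induction over the rounds. Suppose that all honest agents have been alert so far. Every sound link has an honest sender, so it has delivered only its drawn symbols. Therefore only faulty links can have objected. Agent $u$ has at most $f_u$ of these, and it stays alert. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:pre}}\label{app:pre}
Number the rounds of the window $1,\ldots,T$, and let $Z_{j,t}$ be the symbol of stream $j$ in round $t$. Let $\cS_t$ be the set of honest agents that are alert at the start of round $t$. Let $\mathcal{A}_t$ consist of
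\begin{itemize}
\item the sensors of the agents in $\cS_t$, and
\item the sound links from outside $\cS_t$ into $\cS_t$ that have not objected before round $t$.
\end{itemize}

\textit{Step 1: a supermartingale.} The set $\mathcal{A}_t$ is determined before round $t$. The sender of each link $e\in\mathcal{A}_t$ is honest and withdrawn, so it sends $x_e^0$. Given the past, the symbols $Z_{j,t}$ for $j\in\mathcal{A}_t$ are therefore independent, with laws $P_j^0$. By \eqref{eq:evalue},
\begin{equation}\label{eq:mart}
\E e^{L}\le1,\qquad L=\sum_{t=1}^T\sum_{j\in\mathcal{A}_t}g_j(Z_{j,t}).
\end{equation}

\textit{Step 2: each stream is charged once.} Objections and withdrawals are remembered until the window ends. Hence the rounds in which $j\in\mathcal{A}_t$ form an interval. Suppose that this interval is $[r,r']$ and nonempty. The stream has not objected before round $r'$, so $Y_j\le\eta T$ at the start of that round. An increment is at most $2b$, so $Y_j\le\eta T+2b$ at its end. The recursion for $Y_j$ gives
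\begin{equation*}
\sum_{t=r}^{r'}\big(\mu_j-\eta-g_j(Z_{j,t})\big)\le\eta T+2b.
\end{equation*}
Since $T\Lambda\ge2$, we have $2\eta T+2b=b\sqrt{2T\Lambda}+2b\le\rho T$. Thus
\begin{equation}\label{eq:stream}
\sum_{t:\,j\in\mathcal{A}_t}g_j(Z_{j,t})\ge\sum_{t:\,j\in\mathcal{A}_t}\mu_j-\rho T.
\end{equation}

\textit{Step 3: each round pays for a cut.} Suppose that $v$ survives, so that $v\in\cS_t$ for all $t$. At the start of round $t$, at most $f_u$ incoming links of an agent $u\in\cS_t$ have objected. Therefore $\mathcal{A}_t$ contains the sensor of $u$ and all but at most $f_u$ links of $\partial_u^F\cS_t$. As the weights $\mu_j$ are nonnegative,
\begin{equation*}
\sum_{j\in\mathcal{A}_t}\mu_j\ge\hat J_v(F).
\end{equation*}
Summing \eqref{eq:stream} over the streams shows that survival implies $L\ge T(\hat J_v(F)-N\rho)$. Markov's inequality and \eqref{eq:mart} complete the proof. \hfill$\blacksquare$

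\subsection{Proof of Theorem~\ref{th:ach}}\label{app:ach}
Write $k=k_v$. Then $k\ge1$ and $D_v-3T\le kT\le D_v-2T$.

\textit{Delay.} A new window starts fewer than $T$ rounds after $\nu$. From there on, divide the windows into groups of $k$. By Lemma~\ref{lem:post}, given the past, $v$ fails to survive a whole group with probability at most $kT/D^2\le1/(k+1)$. The expected number of groups up to the first success is thus at most $(k+1)/k$. By the end of that group, $v$ has declared. Hence
\begin{equation*}
\Del_v(F)\le T+(k+1)T\le D_v.
\end{equation*}

\textit{False alarms.} We may assume that $\hat J_v(F)>N\rho$, since otherwise \eqref{eq:ach} is trivial. Applying Lemma~\ref{lem:pre} to $k$ successive windows shows that $v$ declares at the end of any given window with probability at most
\begin{equation}\label{eq:p}
p=\exp\big(-kT(\hat J_v(F)-N\rho)\big).
\end{equation}
It follows that $\E_\infty[\tau_v]\ge T\sum_{i\ge0}(1-ip)^+\ge T/(2p)\ge1/p$, which gives \eqref{eq:ach}. \hfill$\blacksquare$

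\subsection{Proof of Theorem~\ref{th:conv}}\label{app:conv}
We first compare two scenarios that look alike from inside a set of agents.

\begin{lemma}[Splicing]\label{lem:splice}
Let $(\mathcal{G}^0,F^0)$ and $(\mathcal{G}^1,F^1)$ be networks with fault patterns. Let $\cS\ni v$ be a set of agents that are honest in both and have the same sensors, programs and internal links in both. Suppose that the links entering and leaving $\cS$ also agree, except possibly for their endpoints outside $\cS$. Let $\Gamma$ be the set of links entering $\cS$ that are sound in both scenarios, and suppose that
\begin{equation*}
J=\sum_{u\in\cS}I_u+\sum_{e\in\Gamma}I_e<\infty.
\end{equation*}
If $\Del_v(F^1)\le D$ on $\mathcal{G}^1$, then $\ARL_v(F^0)$ on $\mathcal{G}^0$ obeys the bound in \eqref{eq:conv}.
\end{lemma}

\begin{IEEEproof}
We build one system from a copy of $\cS$ and two worlds. World $i$ consists of the agents of $\mathcal{G}^i$ outside $\cS$. Honest agents run their programs, Byzantine agents send a fixed symbol, and all links act as their channels. Each symbol sent out of $\cS$ goes to both worlds through independent channel uses.

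A link entering $\cS$ has one candidate input from each world. If the link is faulty in $F^1$, it uses the input from world $0$. If it is sound in $F^1$ and faulty in $F^0$, it uses the input from world $1$. The remaining links form $\Gamma$. We consider two laws for this system.
\begin{itemize}
\item Under $P$, the links in $\Gamma$ use world $0$. The sensors of $\cS$ and of world $0$ never change. The sensors of world $1$ follow their post-change laws from round $1$.
\item Under $Q_\nu$, the links in $\Gamma$ use world $1$. The sensors of $\cS$ and of world $1$ change at $\nu$. The sensors of world $0$ never change.
\end{itemize}
Under $P$, every entering link that is sound in $F^0$ is fed by world $0$. So $P$ describes scenario $0$ without a change, under an attack that simulates world $1$ privately. Likewise, $Q_\nu$ describes scenario $1$ with a change at $\nu$, under an attack that simulates world $0$.

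Before round $\nu$, the kernels of the two laws differ only in the sensors of world $1$ and in the links of $\Gamma$. We have $P_u^1\ll P_u^0$ because $I_u<\infty$. For $e\in\Gamma$, all rows of $W_e$ have the same support because $I_e<\infty$. Hence $P\ll Q_\nu$ on $\mathcal{H}_{\nu-1}$. The conditional delay bound, which holds for $Q_\nu$-almost every history, therefore holds for $P$-almost every history.

Fix such a history with $\tau_v\ge\nu$, and let $P'$ and $Q'$ be the two continuation laws. From round $\nu$ on, their kernels differ only in the sensors of $\cS$ and in the links of $\Gamma$. So each round contributes divergence at most $J$.

Put $\sigma=\tau_v-\nu+1$, $m=\lceil D(JD+2)\rceil$ and $A=\{\sigma\le m\}$. Since $\E_{Q'}[\sigma]\le D$, Markov's inequality gives $Q'(A)\ge(JD+1)/(JD+2)$. Fact~\ref{f:kl}, applied to $\min\{\sigma,m\}$, yields
\begin{equation*}
\log\frac1{P'(A)}\le\frac{JD+\log2}{Q'(A)}\le JD+2.
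\end{equation*}
The law $P$ does not depend on $\nu$, so we can apply this with $\nu=1,m+1,2m+1,\ldots$. Under $P$, an agent $v$ that has not yet declared does so within the next block of $m$ rounds with probability at least $e^{-JD-2}$. Therefore $\E_P[\tau_v]\le me^{JD+2}$.
\end{IEEEproof}

We now prove the theorem. Let $\cS$ minimize \eqref{eq:J}, and let $\Psi$ be the set of links discarded by the trimming. At most $f_u$ links of $\Psi$ enter each $u\in\cS$. Scenario $0$ is $(\mathcal{G},F)$.

In case (a), scenario $1$ is $\mathcal{G}$ with the admissible link pattern $(\emptyset,\Psi)$.

In case (b), we form $\mathcal{G}^1$ from $\cS$ and its internal links. Each link entering or leaving $\cS$ receives its own new outer endpoint, which has an uninformative sensor and no other links. This network has at most $K+2|\mathcal{E}|\le2N$ streams. The senders of the links in $\Psi$ are Byzantine, which is an admissible agent pattern. Because the protocol is topology-oblivious, the agents of $\cS$ run the same programs as in $\mathcal{G}$.

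In both cases, $\Gamma$ consists of the links entering $\cS$ that are sound in $F$ and not in $\Psi$. Thus $J=J_v(F)$, and Lemma~\ref{lem:splice} gives \eqref{eq:conv}. \hfill$\blacksquare$

\subsection{Proofs of Corollaries~\ref{cor:exp} and \ref{cor:mm}}\label{app:cor}
With the default parameters, $T/D\to0$, $b\to\infty$ and $\rho=\mathcal{O}(D^{-1/3}\log^{3/2}D)\to0$. By \eqref{eq:limit}, the right side of \eqref{eq:ach} is $(J_v(F)-o(1))D$. The logarithm of the right side of \eqref{eq:conv} is $J_v(F)D+\mathcal{O}(\log D)$. For large $D$, Coop-Veto satisfies both conditions of Theorem~\ref{th:conv}. This proves Corollary~\ref{cor:exp}(i).

For part (ii), agent $v$ decides that $\nu=1$ if it survives the first $k_v$ windows. The miss probability is at most $1/(k_v+1)\to0$, and the false-positive probability is at most \eqref{eq:p}. For the converse, take the laws $P$ and $Q_1$ from case (a) of Appendix~\ref{app:conv}. Let $A$ be the event that $v$ decides that $\nu=1$. Then $Q_1(A)\to1$, and Fact~\ref{f:kl} with $\sigma=D$ gives $\log(1/P(A))\le(J_v(F)+o(1))D$.

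For Corollary~\ref{cor:mm}, apply Theorem~\ref{th:conv}(a) to a link pattern with $J_v(F)=J_v^*$. Any protocol with worst-case delay $D$ then satisfies $\log\gamma\le J_v^*D+2\log D+\mathcal{O}(1)$, which is the lower bound. For the upper bound, fix $\varepsilon>0$ and set $D_v=(1+\varepsilon)\log\gamma/J_v^*$ whenever $J_v^*>0$. Let $D$ be the largest of these deadlines, use it for the remaining agents, and take the default parameters. Every admissible pattern has $J_v(F)\ge J_v^*$, and there are finitely many patterns. Hence \eqref{eq:ach} gives $\ARL_v(F)\ge\gamma$ for all of them once $\gamma$ is large. Finally, let $\varepsilon\to0$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:expander}}\label{app:expander}
We use the spectral bound of \cite{alon}: at least $(d-\lambda)|\cS|(1-|\cS|/K)$ edges join a set $\cS$ to its complement. Put
\begin{equation*}
\kappa=1-\frac{2f}{d-\lambda},\qquad\beta=\frac{d-\lambda-2f}{2d}\le\kappa.
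\end{equation*}
A set of finite cost in \eqref{eq:Jstar} has at most $2f|\cS|$ such edges. Hence $|\cS|\ge\kappa K$, which proves the first claim.

For the second claim, let $\nu=\infty$ and take $\cS_t$ from Appendix~\ref{app:pre}. If $0<|\cS_t|\le\kappa K/2$, then at least $(2f+\beta d)|\cS_t|$ links enter $\cS_t$. So at least a fraction $\beta$ of its members have more than $2f$ neighbors outside it. Each such member receives $x_e^0$ on at least $f+1$ sound links in round $t$. These links are noiseless, so they object at once, and the member withdraws. Thus $|\cS_{t+1}|\le(1-\beta)|\cS_t|$.

Consequently, if $v$ survives, then $|\cS_t|>\kappa K/2$ in all but at most $1+\beta^{-1}\log K$ rounds. Choose a constant $b$ for which the sensors have $\mu_j\ge I/2$. Set $\Lambda=\log(ND^2)$ and $T=\lceil c\Lambda\rceil$. For a large enough constant $c$,
\begin{equation*}
1+\beta^{-1}\log K\le T/4,\qquad\rho\le\kappa I/16.
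\end{equation*}
Now repeat Steps 1 and 2 of Appendix~\ref{app:pre} with only the sensors in $\mathcal{A}_t$. Survival implies
\begin{equation*}
L\ge\frac I2\cdot\frac{\kappa K}2\cdot\frac{3T}4-K\rho T\ge\frac{\kappa KIT}8.
\end{equation*}
With $D_v=D$, the argument of Appendix~\ref{app:ach} gives delay at most $D$ and $\log\ARL_v(F)\ge(D-3T)\kappa KI/8$. Since $N=(d+1)K$, there is a constant $c'$ such that $D\ge6T$ whenever $D\ge c'\log K$. It suffices to take $D=c'\log K+16\log\gamma/(\kappa KI)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:known}}\label{app:known}
For the converse, fix $\cB'\in\mathfrak{B}$ and let $\cS=\mathcal{R}_v(\cB\cup\cB')$. Every link entering $\cS$ comes from $\cB\cup\cB'$. Lemma~\ref{lem:splice} therefore applies to the patterns $F^0=\cB$ and $F^1=\cB'$ with $\Gamma=\emptyset$. Minimizing over $\cB'$ gives \eqref{eq:known} as an upper bound.

For achievability, run one copy of Coop-Veto on $\mathcal{G}-\cB'$ for each $\cB'\in\mathfrak{B}$. Each copy uses zero budgets, the default parameters, and its own bit on every link. Agent $v$ declares as soon as some copy does. If the true Byzantine set is $\cB$, then the copy with $\cB'=\cB$ contains no faults. By Theorem~\ref{th:ach}, the delay is at most $D$.

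Lemma~\ref{lem:pre} does not require admissibility, so it applies to every copy. In copy $\cB'$, a set has finite cost exactly when no sound link enters it. The smallest such set containing $v$ is $\mathcal{R}_v(\cB\cup\cB')$. Let $H$ be the value of \eqref{eq:known}. By \eqref{eq:limit}, \eqref{eq:p} and a union bound over the copies, $v$ declares falsely at the end of a given window with probability at most $|\mathfrak{B}|e^{-(H-o(1))D}$. The last step of Appendix~\ref{app:ach} gives $\log\ARL_v(\cB)\ge(H-o(1))D$. \hfill$\blacksquare$

\end{document}
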